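# How few gradients does an Objective-Function-Free Optimization algorithm need? A product law for evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization methods using derivatives of degree one to $p$ are known to keep their optimal complexity when the objective function is never evaluated. This paper determines what happens when the gradient and other low-degree derivatives are rationed too. Suppose that the $p$th derivative is $L$-Lipschitz continuous, that the initial optimality gap is at most $\Delta$, and that the $i$th derivative may be evaluated $N_i$ times, where $1\le N_1\le\dots\le N_p$. It is shown that a deterministic algorithm can guarantee a gradient norm at most $\epsilon$ in every dimension if and only if, up to a factor depending only on $p$,
$$N_1N_2\cdots N_p\ \ge\ L\Delta^p\epsilon^{-(p+1)}.$$
For randomized algorithms, the same statement holds with the left-hand side multiplied by $\sqrt{N_p/N_1}$. The upper bounds use no function values, while the lower bounds allow any prescribed number of them. In particular, if $p=2$ and the gradient is only known at the starting point, the number of Hessians required is $\Theta(\epsilon^{-3})$ without randomization and $\Theta(\epsilon^{-2})$ with it.

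**Keywords:** nonconvex optimization, evaluation complexity, objective-function-free optimization (OFFO), lower bounds, randomized algorithms.

## 1 Introduction

This paper asks which of the quantities evaluated by a high-order optimization method are really needed. The AR$p$ method [4] computes the derivatives of degree zero to $p$ at its iterates and finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations, which is optimal [5]. Gratton, Jerad and Toint [9] showed with their OFFAR$p$ algorithm that degree zero can be removed from this list without changing the order of the bound, even when the Lipschitz constant is unknown. It is tempting to continue, since the gradient is an integral of the Hessian just as the objective function is an integral of the gradient.

Existing work on unequal evaluation counts goes in the other direction and economizes on the derivatives of *highest* degree. Doikov, Chayti and Jaggi [8] reuse each Hessian for several iterations, and Adil, Bullins, Sidford and Zhang [1] improve the resulting trade-off. Approximate or rarely refreshed higher derivatives are considered in [6, 11]. Lower bounds specific to OFFO methods are known in dimension one [7, 15], but there, as in [5], every query returns a gradient. To our knowledge, the complexity has not been determined when it is the derivatives of *lowest* degree that are scarce. Can the gradient follow the objective function out of the algorithm, and at what price?

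We answer this question for all budgets $N_1\le\dots\le N_p$, where $N_i$ bounds the number of evaluations of the $i$th derivative. The smallest gradient norm which can be guaranteed in every dimension is of the order of
$$
\left(\frac{L\Delta^p}{N_1\cdots N_p}\right)^{\frac1{p+1}}
\qquad\text{and}\qquad
\left(\frac{L\Delta^p}{N_1\cdots N_p}\sqrt{\frac{N_1}{N_p}}\right)^{\frac1{p+1}}
\tag{1.1}
$$
for deterministic and randomized algorithms, respectively. There are no logarithmic factors, and the classical bound is the case of equal budgets. The number of function values does not appear in (1.1). The conclusion of [9] therefore extends to all these budgets, but it does not extend to the gradient.

Our arguments build on several earlier ideas. Tracking a gradient by integrating Hessians is used in stochastic optimization [2, 13]. The gain from randomization in quadrature goes back to Bakhvalov [3], and our sampling scheme is of multilevel Monte Carlo type [10]. The use of a steep regularizer to tolerate wrong parameters is inspired by Marumo and Takeda [12]. The lower bounds use chains of hidden directions as in [5, 14], but need a new kind of link. In the usual chains, one evaluation of a higher derivative can reveal the next direction. Here that direction must remain hidden from many such evaluations, although the gradient already has a large component along it.

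Section 2 states the algorithm and Section 3 bounds its complexity. Section 4 shows that no deterministic method does better. Randomization is the subject of Section 5, and Section 6 contains some conclusions.

## 2 An OFFO regularization algorithm with rationed derivatives

We consider the minimization of $f:\mathbb R^n\to\mathbb R$ from a starting point $x_0$. We fix $p\ge2$ and $L,\Delta>0$, and make the following assumptions.

**AS.1** The function $f$ is of class $C^p$.

**AS.2** $f(x_0)-\inf f\le\Delta$.

**AS.3** $\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

Here $\|\cdot\|$ is the Euclidean norm or the tensor norm it induces. The lower bound on the derivatives of degree two to $p$ assumed in [9] is not needed. The letters $C$ and $c$ denote positive constants which depend only on $p$ and may change from line to line.

An *algorithm with budget* $(N_0;N_1,\dots,N_p)$ adaptively submits queries $(z,i)$ and receives $\nabla^if(z)$, where $\nabla^0f=f$. It makes at most $N_i$ queries of degree $i$ and then returns a point, which need not have been queried. It may know $n$, $L$ and $\Delta$. The decisions of a randomized algorithm are measurable functions of the previous answers and a random seed. We always suppose that
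$$1\le N_1\le N_2\le\dots\le N_p. \tag{2.1}$$

### 2.1 The OFFLR$p$ algorithm

At iteration $k$, the algorithm holds tensors $D_{i,k}$ approximating $\nabla^if(x_k)$, which define the polynomial
$$T_k(s)=\sum_{i=1}^p\frac1{i!}D_{i,k}[s]^i .$$
A derivative which is not evaluated is inherited from the previous polynomial. The step approximately minimizes the model
$$m_k(s)=T_k(s)+c_k^Ts+\sigma\, b(s),\qquad b(s)=\frac{\|s\|^2}{h^2-\|s\|^2},\qquad \|s\|<h .$$
The vector $c_k$ is a gradient correction which will only be used in Section 5.

> **Algorithm 2.1: OFFO lazy regularization of degree $p$ (OFFLR$p$)**
>
> **Step 0: Initialization.** The inputs are $x_0$, powers of two $N_1\le\dots\le N_p=N$, and guesses $L_0,\Delta_0>0$. Set $k=0$, $\pi_i=N/N_i$, $W=N_1\cdots N_p$ and
> $$\epsilon_0=\Big(\frac{L_0\Delta_0^p}{W}\Big)^{\frac1{p+1}},\qquad \sigma=\frac{\Delta_0}{N},\qquad h=\frac{\sigma}{\epsilon_0}. \tag{2.2}$$
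>
> **Step 1: Derivatives.** For $i=1,\dots,p$, set $D_{i,k}=\nabla^if(x_k)$ if $\pi_i$ divides $k$, and $D_{i,k}=\nabla^iT_{k-1}(s_{k-1})$ otherwise.
>
> **Step 2: Correction.** Set $c_k=0$.
>
> **Step 3: Step calculation.** Find $s_k$ with $\|s_k\|<h$ such that, with $b_k=b(s_k)$,
> $$m_k(s_k)\le0\qquad\text{and}\qquad\|\nabla T_k(s_k)+c_k\|\le2\epsilon_0(1+b_k)^2. \tag{2.3}$$
>
> **Step 4: Update.** Set $x_{k+1}=x_k+s_k$. If $k<N-1$, increase $k$ by one and return to Step 1. Otherwise return $x_{K+1}$, where $K\in\{0,\dots,N-1\}$ minimizes $b_K$.

The model tends to infinity at the boundary of its domain, and $\sigma\|\nabla b(s)\|<2\epsilon_0(1+b(s))^2$. Hence (2.3) holds at a global minimizer of $m_k$, and also at any stationary point where $m_k\le0$. The $i$th derivative is evaluated exactly $N_i$ times, and only at $x_0$ if $N_i=1$. As in [9], every step is accepted and $f$ is never evaluated.

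## 3 Evaluation complexity for the OFFLR$p$ algorithm

We first describe how errors pass from one degree to the next. For $t\in[k,k+1)$, define
$$x(t)=x_k+(t-k)s_k,\qquad E_i(t)=\nabla^if(x(t))-\nabla^iT_k\big((t-k)s_k\big).$$
Let $\tau_i(t)$ be the largest multiple of $\pi_i$ not exceeding $t$, and set $\beta=Lh^p\pi_2\cdots\pi_p$. From (2.2),
$$\pi_1\beta=\frac{L(hN)^p}{N_1\cdots N_p}=\frac{L}{L_0}\,\frac{W}{N_1\cdots N_p}\,\epsilon_0. \tag{3.1}$$

**Lemma 3.1.** *Suppose that AS.1 and AS.3 hold. Then, for all $t\in[0,N)$,*
$$E_i(t)=\int_{\tau_i(t)}^tE_{i+1}(u)[\dot x(u)]\,du\qquad(1\le i<p). \tag{3.2}$$
*Moreover, $\|E_p(t)\|\le Lh$ and $h\|E_2(t)\|\le\beta$.*

**Proof.** By Step 1, $E_i$ vanishes at the multiples of $\pi_i$ and is continuous at all other integers. Between integers, its derivative is $E_{i+1}[\dot x]$. This gives (3.2). Since $\pi_p=1$, we have $E_p(t)=\nabla^pf(x(t))-\nabla^pf(x_k)$, whose norm is at most $Lh$. Finally, (3.2) gives $\sup\|E_i\|\le\pi_ih\sup\|E_{i+1}\|$, which we apply for $i=p-1,\dots,2$. $\square$

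The next lemma holds for arbitrary corrections $c_k$ and any $W>0$.

**Lemma 3.2.** *Suppose that AS.1–AS.3 hold, and let $e_k=\|E_1(k)-c_k\|+\beta$. Then*
$$\frac1N\sum_{k=0}^{N-1}b_k\le\frac\Delta{\Delta_0}+\frac1N\sum_{k=0}^{N-1}\frac{e_k}{\epsilon_0} \tag{3.3}$$
*and*
$$\|\nabla f(x_{k+1})\|\le e_k+2\epsilon_0(1+b_k)^2. \tag{3.4}$$

**Proof.** By Lemma 3.1, $E_1$ varies by at most $\beta$ on $[k,k+1)$. Hence
$$\|\nabla f(x_k+us_k)-\nabla T_k(us_k)-c_k\|\le e_k\qquad(0\le u\le1).$$
Taking $u=1$ and using (2.3) gives (3.4). Integrating in $u$ and using (2.3) again gives
$$f(x_{k+1})-f(x_k)\le T_k(s_k)+c_k^Ts_k+he_k\le-\sigma b_k+he_k .$$
We obtain (3.3) by summing over $k$ and using AS.2 and (2.2). $\square$

Combining the two lemmas yields the first bound in (1.1).

**Theorem 3.3.** *Suppose that AS.1–AS.3 hold, and let $\rho=1+\Delta/\Delta_0+L/L_0$. Then the OFFLR$p$ algorithm has budget $(0;N_1,\dots,N_p)$ and returns a point $x$ such that*
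$$\|\nabla f(x)\|\le3\rho^2\left(\frac{L_0\Delta_0^p}{N_1\cdots N_p}\right)^{\frac1{p+1}}.$$

**Proof.** Lemma 3.1 gives $\|E_1(k)\|\le(\pi_1-1)\beta$, so $e_k\le(L/L_0)\epsilon_0$ by (3.1). Then (3.3) shows that $1+b_K\le\rho$, and (3.4) concludes the proof. $\square$

Thus any fixed guesses give the stated dependence on the budget, and the choice $L_0=L$, $\Delta_0=\Delta$ gives $\rho=3$. A general budget satisfying (2.1) is handled by rounding down to powers of two, which costs a factor at most two in the gradient norm.

## 4 Sharpness of the product law

We now show that Theorem 3.3 cannot be improved by any deterministic algorithm, even one which evaluates $f$. We take $x_0=0$. The construction is stated in enough generality to serve in Section 5 as well.

Fix a nondecreasing $C^\infty$ function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix also an even $C^\infty$ probability density $\eta$, supported in $[-1,1]$ and nonincreasing on $[0,1]$. Then $-t\eta'(t)$ is a probability density too.

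Given $X\ge4$, a *profile* is a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[X-2,\infty)$. Following a classical device from trace theorems, we associate with it the function of two real variables
$$G(\xi,y)=y\int\psi(\xi+ty)\,\eta(t)\,dt .$$
If $\Psi'=\psi$, integration by parts gives $G=-\int\Psi(\xi+ty)\eta'(t)\,dt$. Therefore
$$\partial_\xi^{\,i-l}\partial_y^{\,l}G(\xi,y)=-\int\psi^{(i-1)}(\xi+ty)\,t^l\eta'(t)\,dt\qquad(i\ge1,\ 0\le l\le i). \tag{4.1}$$
We have $|G|\le|y|$ and $0\le\partial_yG\le1$. On the line $y=0$, the value of $G$ is zero and its slope in $y$ is $\psi(\xi)$, but its $i$th derivative vanishes wherever $\psi^{(i-1)}$ does. This is how a large gradient component will be hidden.

We assemble these functions into a chain of $J$ links. Link $j$ has variables $\xi_j\in\mathbb R$ and $y_j\in\mathbb R^M$, and $M$ profiles with associated functions $G_{j,a}$. Let $\bar y=M^{-1/2}(1,\dots,1)^T$ and $\Gamma(y)=S(2-4\|y-\bar y\|)$. Let $\Phi$ and $\Omega$ vanish at $-\infty$ and satisfy
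$$\Phi'(\xi)=3S(\xi+2)S(3-\xi),\qquad\Omega'(\xi)=S(\xi-1)\big[\xi+1-(\xi-X)S(\xi-X)\big].$$
For a matrix $U\in\mathbb R^{n\times J(M+1)}$ with orthonormal columns, write $U^Tx=(\xi_1,y_1,\dots,\xi_J,y_J)$ and define
$$F(x)=\tfrac12\|x\|^2-\sum_{j=1}^J\Big[\Gamma(y_{j-1})\Phi(\xi_j)+\Omega(\xi_j)+\frac1{\sqrt M}\sum_{a=1}^MG_{j,a}(\xi_j,y_{j,a})\Big], \tag{4.2}$$
where $\Gamma(y_0)$ stands for $1$.

**Lemma 4.1.** *Suppose that, for all $j$, $\xi\in\mathbb R$ and $y\in\mathbb R^M$,*
$$\frac1{\sqrt M}\sum_a|\partial_\xi G_{j,a}(\xi,y_a)|\le\frac{\|y\|}2,\qquad\frac1{\sqrt M}\sum_a\|\nabla^{p+1}G_{j,a}(\xi,y_a)\|\le\Lambda. \tag{4.3}$$

*(i) We have $F(0)\le0$, $F\ge-J(X+18)$ and $\|\nabla^{p+1}F\|\le C(1+\Lambda)$. These bounds persist if the individual terms subtracted in (4.2) are multiplied by constants in $[0,1]$.*

*(ii) If $\|\nabla F(x)\|\le\frac14$, then $\|y_J-\bar y\|\le\frac14$.*

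**Proof.** (i) We have $F(0)=-\Phi(0)$, $0\le\Phi\le15$ and $\Omega\ge0$. Since $\Omega'(\xi)\le\min[\xi+1,X+2]$ for $\xi\ge0$, we also have $\frac12\xi^2-\Omega(\xi)\ge-(X+2)$. The last term in the bracket is at most $\|y_j\|\le\frac12\|y_j\|^2+\frac12$ in absolute value. This proves the lower bound on $F$.

The derivatives of degree $p+1$ of $\Gamma\Phi$ and $\Omega$ are bounded independently of $M$ and $X$. Within each of the three families of terms in the bracket, different values of $j$ involve disjoint sets of variables. The norm of the $(p+1)$th derivative of such a sum is at most the largest norm of its summands. The quadratic does not contribute, and the last bound follows. Weights in $[0,1]$ affect none of these estimates.

(ii) The gradient of $F$ with respect to $y_j$ is
$$y_j-v_j+\lambda_j(y_j-\bar y), \tag{4.4}$$
where $v_{j,a}=M^{-1/2}\partial_yG_{j,a}$, so that $\|v_j\|\le1$. Here $\lambda_j\ge0$, because $\Phi\ge0$ and $\Gamma$ is a nonincreasing function of $\|y-\bar y\|$. As (4.4) has norm at most $\frac14$, we obtain $\|y_j\|\le\frac54$ for all $j$.

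Suppose that $\Gamma(y_{j-1})=1$, which is true for $j=1$. Considering the intervals $(-\infty,-1]$, $[-1,2]$ and $[2,X]$ in turn shows that $-\xi+\Phi'(\xi)+\Omega'(\xi)\ge1$ for all $\xi\le X$. If $\xi_j\le X$, then (4.3) gives $|\partial F/\partial\xi_j|\ge1-\frac58>\frac14$, a contradiction. Thus $\xi_j>X$, and (4.1) gives $v_j=\bar y$. Now (4.4) yields $\|y_j-\bar y\|\le\frac14$, so $\Gamma(y_j)=1$. The result follows by induction. $\square$

It remains to choose the profiles. The product of the budgets comes from the following lemma.

**Lemma 4.2.** *Let $1\le q_1\le\dots\le q_r$ be integers, and let $Z_i\subset\mathbb R$ have at most $q_i$ elements. There is a nondecreasing $C^\infty$ function $\varphi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, such that*
$$\varphi^{(i)}=0\ \text{ on }Z_i\quad(1\le i\le r),\qquad|\varphi^{(r+1)}|\le C_r\,q_1\cdots q_r ,$$
*where $C_r$ depends only on $r$. If $r\ge1$, one may also require $\varphi'\le9$.*

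**Proof.** For $r=0$, take $\varphi=S$. For $r\ge1$, divide $[0,1]$ into $3q_1$ open intervals of equal length. At most $q_1$ of them meet $Z_1$. For each $i\ge2$, at most $q_1/r$ of them contain more than $rq_i/q_1$ points of $Z_i$. We may therefore select $q_1$ intervals with neither defect.

Define a function $u$ which is zero outside the selected intervals. On each selected interval, let it rise from $0$ to $1$ on the first third, equal $1$ on the second, and return to $0$ on the last. For the rising and falling parts, use the rescaled induction hypothesis with the points of $Z_2,\dots,Z_r$ they contain and the bounds $\lceil rq_i/q_1\rceil$. Then $u^{(i-1)}=0$ on $Z_i$ for $1\le i\le r$, and
$$|u^{(r)}|\le(9q_1)^rC_{r-1}\prod_{i=2}^r\frac{2rq_i}{q_1}=9^r(2r)^{r-1}C_{r-1}\,q_1\cdots q_r .$$
Since $\int u\ge\frac19$, the function $\varphi(t)=\int_0^tu\big/\int_0^1u$ has the required properties. $\square$

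Two further devices are common to both lower bounds.

*Scaling.* If $F$ satisfies AS.2 and AS.3 with constants $\Delta_F$ and $L_F$, then $f(x)=(\Delta/\Delta_F)F(x/\gamma)$ satisfies them with $\Delta$ and $L$ when $\gamma^{p+1}=\Delta L_F/(\Delta_FL)$. A gradient norm of $\frac14$ for $F$ corresponds to a gradient norm of
$$\frac14\left(\frac{L\Delta^p}{L_F\Delta_F^p}\right)^{\frac1{p+1}} \tag{4.5}$$
for $f$. Since $L_F$ and $\Delta_F$ will be fixed in advance, we may suppose that the algorithm is applied to $F$.

*Phases.* Let $Q_i=\lceil N_i/N_1\rceil\le2N_i/N_1$ for $i\ge2$. We divide a run into consecutive phases. A phase is *closed* by a gradient query, or by its $(Q_i+1)$th query of some degree $i\ge2$. Each degree from $1$ to $p$ closes at most $N_1$ phases. The algorithm therefore returns its answer during a phase of index at most
$$J=pN_1+1 .$$

**Theorem 4.3.** *Let $N_0\ge0$, suppose that (2.1) holds, and let $n\ge2J+1+\sum_{i=0}^pN_i$. For every deterministic algorithm with budget $(N_0;N_1,\dots,N_p)$, there is a function $f$ on $\mathbb R^n$ satisfying AS.1–AS.3 for which the returned point $x$ satisfies*
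$$\|\nabla f(x)\|\ge c\left(\frac{L\Delta^p}{N_1\cdots N_p}\right)^{\frac1{p+1}}.$$

**Proof.** Take $M=1$ and $X=21$. Each profile will have the form $\psi_j(\xi)=\varphi_j((\xi-1)/18)$, where $\varphi_j$ is given by Lemma 4.2 with $r=p-1$ and the bounds $Q_2,\dots,Q_p$. Then $\psi_j'\le\frac12$, and (4.3) holds with $\Lambda=CQ_2\cdots Q_p$. By Lemma 4.1, we may fix $L_F$ and $\Delta_F$ such that
$$L_F\Delta_F^p\le CN_1^pQ_2\cdots Q_p\le CN_1\cdots N_p. \tag{4.6}$$

We choose the profiles and the columns of $U$ while the algorithm runs. Each new column is taken orthogonal to the earlier columns and to all points submitted so far, including one whose answer is pending. Let $F_j$ be obtained from (4.2) by deleting $G_j$ and all links after the $j$th.

At the start of phase $j$, the columns of $\xi_1,y_1,\dots,y_{j-1},\xi_j$ and the profiles $\psi_1,\dots,\psi_{j-1}$ are fixed, and hence so is $F_j$. Non-closing queries are answered using $F_j$. When the closing query is submitted, we choose $\psi_j$ so that, for each $i\ge2$, the function $\psi_j^{(i-1)}$ vanishes at the $\xi_j$-coordinates of the at most $Q_i$ non-closing queries of degree $i$ in this phase. We then fix the columns of $y_j$ and $\xi_{j+1}$, and answer using $F_{j+1}$.

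When the algorithm returns $x$, we fix the current profile in the same way and the later ones using empty sets $Z_i$. The remaining columns are taken orthogonal to $x$ as well.

We now verify that all answers are correct for the final function $F$. At a non-closing query of phase $j$, the coordinates $y_j,\xi_{j+1},y_{j+1},\dots$ are zero, so all links after the $j$th vanish in a neighbourhood of the point. The term $G_j$ does not contribute to a function value, because $G_j(\xi,0)=0$. It does not contribute to a requested derivative of degree $i\ge2$, by (4.1) and the choice of $\psi_j$. At the closing query, the same coordinates are zero, so $F=F_{j+1}$ in a neighbourhood of the point.

Finally, $y_J=0$ at the returned point, and Lemma 4.1(ii) gives $\|\nabla F(x)\|>\frac14$. The conclusion follows from (4.5) and (4.6). $\square$

## 5 The effect of randomization

The adversary of Theorem 4.3 places its profile between evaluation points which it can predict. This suggests estimating the error $E_1(k)$ from random evaluations of $\nabla^pf$ along the path already travelled. Since later steps depend on earlier samples, reusing samples would introduce a bias. We therefore draw fresh ones and limit their number by a dyadic scheme.

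> **Algorithm 5.1: Randomized OFFLR$p$ (ROFFLR$p$)**
>
> Apply Algorithm 2.1 with $W=N_1\cdots N_p\sqrt{N_p/N_1}$, with $K$ drawn independently and uniformly from $\{0,\dots,N-1\}$, and with the following Step 2.
>
> **Step 2: Correction.** If $\pi_1$ divides $k$, set $c_k=0$. Otherwise, let $\ell$ be the largest power of two dividing $k$, and set $c_k=c_{k-\ell}+\bar Y_k$. Here $\bar Y_k$ is the average of $\lceil\ell^{3/2}\pi_1^{-1/2}\rceil$ independent copies of
> $$Y=\ell\,\prod_{i=2}^{p-1}\big(t_i-\tau_i(t_i)\big)\;E_p(t_p)\big[\dot x(t_2),\dots,\dot x(t_p)\big],$$
> where $t_2$ is uniform in $(k-\ell,k)$, and $t_{i+1}$ is uniform in $(\tau_i(t_i),t_i)$ for $i=2,\dots,p-1$.

Each copy of $Y$ costs one evaluation of $\nabla^pf$, because $E_p(t)=\nabla^pf(x(t))-D_{p,\lfloor t\rfloor}$. We first bound the cost and the accuracy of the corrections.

**Lemma 5.1.** *Suppose that AS.1 and AS.3 hold. Then Step 2 uses at most $3N$ evaluations of $\nabla^pf$ in total, and $\mathbb E[e_k]\le7\beta\sqrt{\pi_1}$ for all $k$.*

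**Proof.** Each power of two $\ell\le\pi_1/2$ occurs for $N/(2\ell)$ values of $k$. The number of evaluations is thus at most
$$\sum_\ell\frac N{2\ell}\Big(1+\frac{\ell^{3/2}}{\sqrt{\pi_1}}\Big)\le N+\frac{N}{2(\sqrt2-1)}<3N .$$

Let $k$ not be a multiple of $\pi_1$, and condition on the run before Step 2 of iteration $k$. The interval $(k-\ell,k]$ contains no multiple of $\pi_1$. Repeated use of (3.2) then shows that the mean of $Y$ is $E_1(k)-E_1(k-\ell)$. Moreover,
$$\|Y\|\le\ell\,\pi_2\cdots\pi_{p-1}\,Lh\,h^{p-1}=\ell\beta .$$
Hence the root mean square error of $\bar Y_k$ is at most $\beta(\ell\pi_1)^{1/4}$.

Since $k-\ell$ is divisible by $2\ell$, the recursion defining $c_k$ uses each value of $\ell$ at most once before it reaches a multiple of $\pi_1$. Both the correction and $E_1$ vanish there. Therefore
$$\mathbb E\|E_1(k)-c_k\|\le\beta\sqrt{\pi_1}\sum_{j\ge1}2^{-j/4}\le6\beta\sqrt{\pi_1},$$
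and adding $\beta$ gives the result. $\square$

The second bound in (1.1) now follows from Lemma 3.2.

**Theorem 5.2.** *Suppose that AS.1–AS.3 hold, and let $\rho$ be as in Theorem 3.3. Then the ROFFLR$p$ algorithm has budget $(0;N_1,\dots,N_{p-1},4N_p)$ and, with probability at least $2/3$, returns a point $x$ such that*
$$\|\nabla f(x)\|\le2(42\rho)^2\left(\frac{L_0\Delta_0^p}{N_1\cdots N_p}\sqrt{\frac{N_1}{N_p}}\right)^{\frac1{p+1}}.$$

**Proof.** With the new value of $W$, (3.1) gives $\beta\sqrt{\pi_1}=(L/L_0)\epsilon_0$. Let $B=1+b_K+e_K/\epsilon_0$. Lemma 5.1 and (3.3) give $\mathbb E[B]\le14\rho$, so $B\le42\rho$ with probability at least $2/3$. By (3.4), $\|\nabla f(x_{K+1})\|\le2\epsilon_0B^2$. $\square$

To respect a given budget with $N_p\ge4$, replace each $N_i$ by the largest power of two not exceeding $\max[1,N_i/4]$. If $N_p<4$, use Algorithm 2.1. Only constants are affected.

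The gain from randomization cannot be increased, as our last theorem shows.

**Theorem 5.3.** *Let $N_0\ge0$, suppose that (2.1) holds, and let $n$ be sufficiently large in terms of the budget. For every randomized algorithm with budget $(N_0;N_1,\dots,N_p)$, there is a function $f$ on $\mathbb R^n$ satisfying AS.1–AS.3 for which, with probability at least $2/3$, the returned point $x$ satisfies*
$$\|\nabla f(x)\|\ge c\left(\frac{L\Delta^p}{N_1\cdots N_p}\sqrt{\frac{N_1}{N_p}}\right)^{\frac1{p+1}}.$$

**Proof.** We use the chain (4.2) with each link spread over many directions, of which a higher derivative reveals only a small fraction. The details are given in the appendix. $\square$

The following cases of Theorems 3.3, 4.3, 5.2 and 5.3 answer the question raised in the introduction.

**Corollary 1.** *Fix $L$ and $\Delta$, and consider algorithms which return a point with $\|\nabla f(x)\|\le\epsilon$ in every dimension, with probability at least $2/3$ if randomized. The following statements hold whatever the budget of function values.*

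*(i) For $p=2$, a budget of $N_1$ gradients and $N_2\ge N_1$ Hessians suffices if and only if, up to constant factors, $N_1N_2\ge\epsilon^{-3}$ in the deterministic case and $N_1N_2^3\ge\epsilon^{-6}$ in the randomized case.*

*(ii) Let $2\le q\le p$, and suppose that the derivatives of degree $1$ to $q-1$ are only available at $x_0$. The number of evaluations of $\{\nabla^if\}_{i=q}^p$ required is*
$$\Theta\Big(\epsilon^{-\frac{p+1}{p+1-q}}\Big)\ \text{ without randomization},\qquad\Theta\Big(\epsilon^{-\frac{p+1}{p+3/2-q}}\Big)\ \text{ with it}.$$

*(iii) An algorithm using $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations of each derivative needs a budget of $\Omega(\epsilon^{-(p+1)/p})$ gradients.*

## 6 Conclusions and Perspectives

We have determined, up to constants depending only on $p$, the best first-order accuracy achievable with any nondecreasing budget of derivative evaluations. For deterministic methods, the familiar quantity $\Delta L^{1/p}\epsilon^{-(p+1)/p}$ is the required *geometric mean* of the evaluation counts. Randomization moves half a unit of exponent from $N_1$ to $N_p$ in their product. Function values do not change either law.

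These results concern information, and do not suggest that Hessians are usually cheaper than gradients. Unlike OFFAR$p$, our algorithms also take their budget as an input.

Two questions remain open. The first is the complexity for budgets which violate (2.1), where [1] indicates that acceleration changes the picture. The second is the effect of a fixed dimension. Some growth of $n$ is unavoidable in our lower bounds, since sufficiently many function values provide finite-difference derivatives. However, the proof of Theorem 5.3 uses a dimension exponential in $N_p/N_1$, which we have not tried to reduce.

## Appendix: Proof of Theorem 5.3

We keep $Q_i$, $J$ and the phases of Section 4, and set
$$A=2^{p+1}p^2,\qquad\omega_i=\frac1{AQ_i},\qquad M=AQ_p=\frac1{\omega_p},\qquad\Pi=\frac1{\omega_2\cdots\omega_p}.$$
Note that $M\omega_i\ge1$ for $2\le i\le p$.

**The profiles.** Let $\zeta_2,\dots,\zeta_p$ be independent random variables, where $\zeta_i$ is uniform on $[0,1]$ for $i<p$ and $\zeta_p$ has distribution function $S$. Let $\varphi$ be the distribution function of $\sum_i\omega_i\zeta_i$. It is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

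Differentiating a convolution with a uniform density produces a difference quotient. Hence, for $2\le i\le p$, the function $\varphi^{(i-1)}$ is $(\omega_2\cdots\omega_{i-1})^{-1}$ times a signed sum of $2^{i-2}$ translates of the density of $\sum_{l\ge i}\omega_l\zeta_l$. It follows that
$$\operatorname{supp}\varphi^{(i-1)}\ \text{ is covered by }2^{i-2}\text{ intervals of length }p\,\omega_i, \tag{A.1}$$
and that
$$\|\varphi'\|_\infty\le\frac C{\omega_2},\qquad\|\varphi'\|_1=1,\qquad\|\varphi^{(p)}\|_\infty\le CM\Pi,\qquad\|\varphi^{(p-1)}\|_1\le\frac{C\Pi}M. \tag{A.2}$$
For some $\kappa\ge1$ to be chosen, let $X=2\kappa+3$. In every link we use the profiles
$$\psi_a(\xi)=\varphi(r_a),\qquad r_a=\frac{\xi-1}\kappa-\frac aM\qquad(a=1,\dots,M).$$
Let $d_{a,i}(\xi)$ be the distance from $r_a$ to $\operatorname{supp}\varphi^{(i-1)}$.

To verify the first part of (4.3), write $\upsilon=y_a/\kappa$, so that
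$$\partial_\xi G_a=\upsilon\int\varphi'(r_a+t\upsilon)\eta(t)\,dt .$$
By (A.2), the integral is at most $C\min[1/\omega_2,1/|\upsilon|]$, and it vanishes if $|\upsilon|<d_{a,2}$. It is therefore at most $C\min[1/\omega_2,1/d_{a,2}]$. The points $r_a$ are spaced by $1/M\le\omega_2$, so (A.1) gives
$$\sum_a\min[\omega_2^{-2},d_{a,2}^{-2}]\le CM/\omega_2 .$$
By the Cauchy–Schwarz inequality,
$$\frac1{\sqrt M}\sum_a|\partial_\xi G_a|\le\frac{C\|y\|}{\kappa\sqrt{\omega_2}} .$$
We take $\kappa$ to be a sufficiently large constant multiple of $\sqrt{Q_2}$, which makes this at most $\frac12\|y\|$.

For the second part, (4.1) shows that each partial derivative of $G_a$ of degree $p+1$ has the form
$$-\kappa^{-p}\int\varphi^{(p)}(r_a+t\upsilon)\,t^l\eta'(t)\,dt .$$
By (A.2), its absolute value is at most $C\kappa^{-p}M\Pi$. After one integration by parts, it is also at most $C\kappa^{-p}\upsilon^{-2}\Pi/M$. It vanishes if $|\upsilon|<d_{a,p}$. Thus
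$$\|\nabla^{p+1}G_a\|\le C\kappa^{-p}M\Pi\,\min\big[1,(Md_{a,p})^{-2}\big].$$
By (A.1) with $i=p$, these minima sum over $a$ to at most $C$. Hence (4.3) holds with $\Lambda=C\kappa^{-p}\sqrt M\,\Pi$.

**Distant queries.** Queries of very large norm must be made uninformative. A single cutoff will not do, because its derivatives would expose the gradient of the whole chain through Leibniz's rule. We therefore switch off different values of $a$ on different shells. Let
$$H_0=\sum_j\big[\Gamma(y_{j-1})\Phi(\xi_j)+\Omega(\xi_j)\big],\qquad H_a=\frac1{\sqrt M}\sum_jG_a(\xi_j,y_{j,a})\quad(a\ge1),$$
and, for $R\ge1$, define
$$\widehat F(x)=\tfrac12\|x\|^2-\sum_{a=0}^M\chi_a(x)H_a(U^Tx),\qquad\chi_a(x)=S\Big(2-\frac{\|x\|}{3^aR}\Big).$$
The function $\chi_a$ is locally constant outside the $a$th shell $\{3^aR\le\|x\|\le2\cdot3^aR\}$, and these shells are disjoint. We have $\widehat F=F$ for $\|x\|<R$, and $\widehat F=\frac12\|x\|^2$ for $\|x\|>R'=2\cdot3^MR$.

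The derivatives of $H_a$ of degree $1$ to $p+1$ are bounded independently of $n$, $U$ and $R$, so $H_a$ grows at most linearly. Moreover, $\|\nabla^l\chi_a(x)\|\le C\|x\|^{-l}$ for $1\le l\le p+1$. Hence $\nabla\widehat F(x)-x$ is bounded independently of $n$, $U$ and $R$. Likewise, the terms of $\nabla^{p+1}\widehat F$ containing a derivative of a cutoff tend uniformly to zero as $R\to\infty$.

We fix $R$, independently of $n$ and $U$, so that these terms have total norm at most one and $\|\nabla\widehat F(x)\|>1$ for $\|x\|\ge R$. Lemma 4.1(ii) then holds for $\widehat F$. By Lemma 4.1(i) and the inequality $Q_2^{p/2}\le Q_2\cdots Q_p$, the function $\widehat F$ satisfies AS.2 and AS.3 with constants such that
$$L_F\Delta_F^p\le C(1+\Lambda)(J\kappa)^p\le CN_1^p\sqrt{Q_p}\,Q_2\cdots Q_p\le CN_1\cdots N_p\sqrt{\frac{N_p}{N_1}}. \tag{A.3}$$

**What a query discloses.** Fix the random seed, and draw $U$ uniformly among the matrices with $d=J(M+1)$ orthonormal columns. Treat the returned point as a final query of degree zero, so that there are at most $\bar N=1+\sum_{i=0}^pN_i$ queries.

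We describe a process which discloses enough information to determine all the answers. Initially, only the column of $\xi_1$ is disclosed. A coordinate is *hidden* if its column has not been disclosed. At a query $(z,i)$, we first disclose the entire vector $U^Tz$. If $\|z\|\le R'$ and the vector of hidden coordinates of $z$ has norm greater than $1/M$, we say that a *breach* occurs, and disclose all of $U$. As long as there has been no breach, we proceed as follows in phase $j$.

- A query of degree zero discloses no column.
- A non-closing query of degree $i\ge2$ discloses the column of $y_{j,a}$ if $z$ lies in the $a$th shell or $d_{a,i}(\xi_j)\le1/M$.
- The closing query discloses all columns of $y_j$ and that of $\xi_{j+1}$.

By (A.1), a query of the second kind discloses at most
$$1+2^{p-2}(pM\omega_i+3)\le\frac{2^pp\,M}{AQ_i}$$
columns. By the choice of $A$, at least half of the coordinates of $y_j$ remain hidden until phase $j$ is closed.

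We claim that every answer is a function of the disclosed information. This is clear after a breach and when $\|z\|>R'$. It also holds for function values, which depend only on $\|z\|$ and $U^Tz$.

In the remaining cases, consider the coordinates hidden just before the query. For all $l\ge j$, they give
$$\|y_l-\bar y\|\ge\frac1{\sqrt2}-\frac1M>\frac12, \tag{A.4}$$
and for $l>j$ they give $|\xi_l|+\|y_l\|\le2/M<1$. All links after the $j$th therefore vanish near $z$. For a closing query, every other term involves disclosed columns only. For a non-closing query, it remains to consider $\chi_aG_a(\xi_j,y_{j,a})$ when $y_{j,a}$ stays hidden. Then $\chi_a$ is locally constant and $|y_{j,a}|/\kappa\le1/M<d_{a,i}$, so the $i$th derivative of this term vanishes by (4.1). This proves the claim.

If no breach occurs, the returned point either has norm greater than $R'$ or satisfies (A.4) with $l=J$. In both cases, $\|\nabla\widehat F\|>\frac14$ at that point.

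**A breach is unlikely.** Let $z_t$ be the $t$th query point. Let $V_{t-1}$ be the span of $z_1,\dots,z_{t-1}$ and of the columns disclosed before query $t$. Let $w_t$ be the normalized component of $z_t$ orthogonal to $V_{t-1}$, with $w_t=0$ if this component vanishes. The nonzero $w_t$ are orthonormal. By the claim, $w_t$ is determined by the information disclosed before query $t$.

Conditionally on that information, the law of $U$ is invariant under the orthogonal maps fixing $V_{t-1}$ pointwise. This is the invariance used in [5, 14], and it follows by induction on the disclosures. Indeed, the initial law is invariant under all orthogonal maps. Conditioning on $U^Tz$ for a known $z$, or on a column $u$ of known index, preserves invariance under those maps which also fix $z$ or $u$, respectively.

Since $\dim V_{t-1}\le\bar N+d$, the quantity $\delta^2=\sum_t\|U^Tw_t\|^2$ therefore satisfies
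$$\mathbb E[\delta^2]\le\frac{\bar Nd}{n-\bar N-d}. \tag{A.5}$$

Now write $z_t=v+w$, where $v$ is a combination of previously disclosed columns and $w$ is a combination of $w_1,\dots,w_t$. Then $\|U^Tw\|\le\delta\|w\|$, and
$$\|z_t\|\ge\|(I-UU^T)w\|\ge(1-\delta)\|w\| .$$
The hidden coordinates of $z_t$ are those of $w$. If $\delta\le\frac12$, their norm is thus at most $2\delta\|z_t\|$. Hence no breach occurs when $\delta\le1/(2MR')$.

As $R'$ does not depend on $n$, (A.5) and Markov's inequality show that the probability of a breach is at most $1/3$ for $n$ sufficiently large, whatever the seed. Averaging over the seed, we obtain a fixed $U$ for which the algorithm returns a point with $\|\nabla\widehat F\|>\frac14$ with probability at least $2/3$. The theorem follows from (4.5) and (A.3). $\square$
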